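\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hel}{\mathsf{h}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Competing with the Bayes-Optimal Policy\\ in Gaussian Process Bandits with an Unknown Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
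Gaussian process (GP) bandit algorithms need a prior, and the right one is rarely known. Existing guarantees for choosing among a set $P$ of priors are stated through the maximum information gain. Such bounds can be polynomially loose even for a known prior, so they do not say what ignorance of the prior costs. We compare directly with the Bayes-optimal policy that is told the true prior. For arbitrary Gaussian priors on a finite set of arms and horizon $T$, we prove that the regret of this oracle plus $\sqrt{|P|T}$ is attainable up to polylogarithmic factors, simultaneously for every prior in $P$. Both terms are necessary. For RBF, Mat\'ern and rational quadratic kernels with unknown amplitude, lengthscale and shape, a second algorithm needs $|P|$ only inside logarithms. The phenomenon depends on Gaussianity: the same inequality fails by a polynomial factor for a set of two non-Gaussian priors.
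\end{abstract}

\section{Introduction}
In a GP bandit, an agent maximizes a random function from noisy evaluations and uses the prior to generalize between arms. The prior decides which arms are worth trying and which ones are informative. In applications it has to be chosen from a list of kernels and hyperparameters while the optimization is running. The basic question is how much regret this choice adds.

Table~\ref{tab} collects the closest answers. Ziomek et al.\ (2025) eliminate priors inside an upper confidence bound algorithm. Sandberg and Haghir Chehreghani (2025), whose paper is our starting point, analyze Thompson sampling with a hyperprior (HP-GP-TS). Both bounds charge an information gain for every candidate prior. In their experiments, Sandberg and Haghir Chehreghani see something much better: the regret stays close to that of Thompson sampling with the true prior.

Even a bound involving only the information gain $\gamma_{T,p^*}$ of the true prior $p^*$ would not settle the question, because $\sqrt{T\gamma_{T,p^*}}$ is not the regret that an informed agent attains. For Brownian motion it is of order $T^{3/4}$, while the optimal regret is $\sqrt T$ up to logarithms (Wang et al., 2022). The natural benchmark is $\OPT_{p^*}$, the least Bayesian regret of any policy that knows $p^*$. That policy solves a dynamic program, and it may pull arms that are known to be bad because they are informative under $p^*$.

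\begin{table}[h]
\centering
\caption{Regret with an unknown prior, up to logarithmic factors. Here $\bar\gamma_T$ is a sum of information gains over all priors, and $r$ is the rank defined in Section~\ref{sec:avr}.}
\label{tab}
\begin{tabular}{lll}
\toprule
Work & Algorithm & Regret\\
\midrule
Ziomek et al.\ (2025) & PE-GP-UCB & $\sqrt{T|P|\max_p\gamma_{T,p}}$\\
Sandberg and Haghir Chehreghani (2025) & HP-GP-TS & $\sqrt{T\bar\gamma_T}+|P|\sqrt T$\\
\textbf{This work} & \textbf{GP-PVR} & $\OPT_{p^*}+\sqrt{|P|T}$\\
\textbf{This work} & \textbf{GP-AVR} & $r\,(\OPT_{p^*}+\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

We show that this benchmark can be matched without knowing $p^*$. Our contributions are the following.
\begin{itemize}
\item We prove the oracle inequality $\tilde O(\OPT_{p^*}+\sqrt{|P|T})$ for every finite set of Gaussian priors (Theorem~\ref{thm:pvr} and Corollary~\ref{cor:freq}). It assumes no smoothness, stationarity or separation between the priors. Up to logarithms, every bound on the Bayesian regret under a known Gaussian prior therefore carries over to an unknown prior at additive cost $\sqrt{|P|T}$.
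\item For the standard parametric kernels we obtain $\tilde O(\OPT_{p^*}+\sqrt T)$, with only polylogarithmic dependence on the size of the hyperparameter grid (Theorem~\ref{thm:avr} and Lemma~\ref{lem:rank}).
\item We show that the additive term $\sqrt{|P|T}$ is necessary, and that no such inequality holds for general priors (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Background and problem statement}
\paragraph{Problem statement}
Let $\X$ be a finite set of arms and $P$ a finite set of priors. Prior $p$ has a mean $\mu_p:\X\to[-1,1]$ and a positive semidefinite kernel $k_p$ with $k_p(x,x)\le1$. The reward function is $f\sim\mathcal{GP}(\mu_{p^*},k_{p^*})$. In round $t\le T$ the agent pulls $x_t$ and observes $f(x_t)$ plus independent $\N(0,\sigma^2)$ noise, where $\sigma>0$ is known. Let $x^*$ maximize $f$, with a fixed rule for ties, and put $f^*=f(x^*)$. For a possibly randomized policy $\pi$, define
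\[
\BR_p(\pi)=\E\Big[\sum_{t=1}^T\big(f^*-f(x_t)\big)\,\Big|\,p^*=p\Big],\qquad \OPT_p=\inf_\pi\BR_p(\pi).
\]
We treat both settings of Sandberg and Haghir Chehreghani (2025). Under \emph{Bayesian selection}, $p^*$ is drawn from a known hyperprior $P_1$, and we write $\BR=\sum_pP_1(p)\BR_p$ and $\OPT=\sum_pP_1(p)\OPT_p$. Under \emph{frequentist selection}, $p^*$ is arbitrary.

\paragraph{Gaussian processes}
Fix a history $H$. We write $\rho$ for the posterior of $p^*$, and $\E_p$ for expectation given $H$ and $p^*=p$. Under $\E_p$ the function $f$ is Gaussian, with a covariance that depends only on the arms pulled. Let $s_p(x,y)$ be the standard deviation of $f(x)-f(y)$ under this law. A \emph{design} $A$ is a finite multiset of arms, and $s_p^A$ is the value that $s_p$ takes after $A$ has also been pulled. Let $R_p$ be the optimal regret over $T$ further rounds for an agent that knows $H$ and $p^*=p$, and put $\bar R=\sum_p\rho(p)R_p$.

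\paragraph{Conventions}
The symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve constants that depend only on $\sigma$. We set
\[
L=L_0+\log(T|\X||P|),\qquad \kappa=10\sqrt L,\qquad \iota=e^{-20L},\qquad \eta=L^{-6},\qquad \delta=L^{-36},
\]
where $L_0$ is large compared with those constants. The squared Hellinger distance is $\hel^2(Q,Q')=1-\int\sqrt{dQ\,dQ'}$, and $\mathrm{KL}\ge2\hel^2$. Standard normal variables $\xi_x$ satisfy $\sum_{x\in\X}\E(|\xi_x|-\kappa)_+\le\iota^2$. Hence, if $\zeta$ is a centered Gaussian vector with standard deviations $\tau(x)\le2$ and $X$ is a random arm that may depend on $\zeta$, then
\begin{equation}\label{eq:max}
\E\zeta(X)\le\kappa\,\E\tau(X)+\iota.
\end{equation}

\section{Algorithms}
Both algorithms work in epochs and pull one design per epoch. Neither computes $\OPT_p$ or $R_p$. At the start of an epoch, let
\[
c(x)=\E[f^*-f(x)\mid H],\qquad W(x)=c(x)+\frac1{3\kappa}\E[s_{p^*}(x^*,x)\mid H].
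\]
The \emph{anchor} $a$ minimizes $W$, and $D=c(a)$. The \emph{cost} of a design $A$ is $\sum_{z\in A}c(z)$, the expected regret of pulling it. The plausible priors are $\C=\{p:\rho(p)\ge\iota\}$.

A \emph{probe} of $x$ pulls each of $x$ and $a$ exactly $\lceil2\sigma^2/c(x)^2\rceil$ times. The difference of the two sample means, divided by $c(x)$, equals
\[
\ell_x=\frac{f(x)-f(a)}{c(x)}
\]
plus noise of variance at most one. The \emph{reading} of the probe is this quantity with independent Gaussian noise added to make the noise variance exactly one. The history is \emph{settled} if, for all $p,q\in\C$ and all arms $x,y$, the joint laws of the readings of a probe of $x$ and a probe of $y$ under $\E_p$ and $\E_q$ are within Hellinger distance $\delta$.

Given a threshold $D_0$, an epoch takes the first of the following steps that applies.
\begin{enumerate}
\item \textbf{Commit.} If $D<D_0$, pull $a$ in all remaining rounds.
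\item \textbf{Test.} If the history is not settled, probe a pair $x,y$ that violates the definition.
\item \textbf{Explore.} Otherwise, proceed as in one of the two subsections below.
\end{enumerate}
Exploration aims to reduce the variance of $f(x^*)-f(a)$. Let $\nu$ be the posterior law of $x^*$, let $\bar c=\sum_x\nu(x)c(x)$, and let $w(x)=\nu(x)c(x)/\bar c$. Prior $p$ values a design $A$ at
\[
v_p(A)=\sum_xw(x)\frac{e_{p,A}(x)^2}{c(x)^2},\qquad\text{where}\quad e_{p,A}(x)=\sqrt{s_p(x,a)^2-s_p^A(x,a)^2}.
\]
To extend $A$ \emph{greedily} for a function $v$ means to repeatedly add an arm $z$ that maximizes $(v(A+z)-v(A))/c(z)$. An extension that never reaches its target has infinite cost.

\subsection{Pooled variance reduction}
Different priors may prefer different designs, and pulling each of them in full would multiply the regret by $|P|$. GP-PVR gives each prior a small share of one design, and checks all the shares against a common set of probes. It uses $D_0=\sqrt{|P|/T}$ and $N=\lceil|P|L^7\rceil$, and explores as follows.
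\begin{enumerate}
\item[(a)] Draw $2N$ arms independently from $w$. Let $A$ consist of the pulls needed to probe the first $N$.
\item[(b)] Each unserved prior $p$ with $\rho(p)\ge1/(8|P|)$ makes an \emph{offer}: the arms added when $A$ is extended greedily for $v_p$ until $v_p$ reaches $\min\{v_p(A)+\rho(p)\eta,\,2\eta\}$. Add to $A$ the offer with the least ratio of cost to $\rho(p)$, and call that prior served. Repeat until the served priors have $\rho$-mass at least $1/4$.
\item[(c)] If the accepted offers cost more than $TD$ in total, commit to $a$. Otherwise pull $A$ and probe the last $N$ arms.
\end{enumerate}

\subsection{Averaged variance reduction}
GP-AVR is meant for large sets of related priors. It uses $D_0=T^{-1/2}$. It extends the empty design greedily for
\[
\bar v(A)=\sum_{q\in\C}\rho(q)v_q(A)
\]
until $\bar v(A)\ge\eta/8$. It commits to $a$ as soon as the cost exceeds $TD$, and otherwise pulls $A$.

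\section{Regret analysis}
We state the lemmas in the order in which they are used. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Analysis of GP-PVR}
The first two lemmas concern a single Gaussian law for $f$, with arbitrary mean and variances at most one, and an arbitrary arm $a$. We omit the index $p$. Call $h:\X\to\R$ \emph{admissible} if $h(a)=0$ and $|h(x)-h(y)|\le s(x,y)$ for all $x,y$. The first lemma says that arms with small regret are close to one another in the distance $s$.

\begin{lemma}\label{lem:stab}
Let $D=\E[f^*-f(a)]$, and for $b:\X\to\R$ let $\Phi(b)=\E\max_x[f(x)-f(a)+b(x)]$.
\begin{enumerate}
\item[(a)] Every random arm $X$, however it depends on $f$, satisfies
$\E s(X,a)\le\kappa\big(\E[f^*-f(X)]+3D+3\iota\big)$.
\item[(b)] If $h$ is admissible and $0\le\lambda\le1/(2\kappa)$, then
$\Phi(\lambda h)\le D+\lambda\E h(x^*)+5\lambda^2\kappa^2(D+\iota)$.
\end{enumerate}
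\end{lemma}

The second lemma is our only access to the optimal policy. A policy that does much better than every fixed arm must reduce the variance at an \emph{independent copy} of the optimum. Its design is therefore useful even when pulled without adaptivity.

\begin{lemma}\label{lem:ghost}
Suppose that a policy pulls the random design $S$ in $n$ rounds and has Bayesian regret at most $n\varepsilon$. Put $E=\sum_x\Pb(x^*=x)\,\E e_S(x)$. Then
\[
\min_x\E[f^*-f(x)]\le4\kappa^3E+6\kappa^2\varepsilon+9\kappa^2\iota.
\]
\end{lemma}

We return to the set $P$. Let $\osc f=\max f-\min f$. A history, and the epoch that starts from it, is \emph{regular} if $\E[(\osc f-3\kappa)_+\mid H]\le\iota$. Irregular epochs will contribute negligible regret. A history is \emph{ready} if it is regular and settled and $D\ge D_0$. At a ready history the plausible priors agree on pairs of arms. For Gaussian laws this forces them to agree on the value and the location of the optimum.

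\begin{lemma}\label{lem:agree}
At a ready history, $D/3\le\bar c\lesssim LD$, and the following hold for every $p\in\C$.
\begin{enumerate}
\item[(a)] For all $x$, $s_p(x,a)\lesssim c(x)$ and $\E_p[f^*-f(x)]\ge D/6$.
\item[(b)] Every random arm $X$ satisfies $\E_pc(X)\lesssim L\,(\E_p[f^*-f(X)]+D)$.
\item[(c)] If $h$ is admissible for $s_p$, then $|\E_ph(x^*)-\sum_x\nu(x)h(x)|\le L^{-7.5}D$.
\end{enumerate}
\end{lemma}

Together, Lemmas~\ref{lem:ghost} and~\ref{lem:agree} show that a prior with small optimal regret can always make a cheap offer.

\begin{lemma}\label{lem:arm}
At a ready history, let $p\in\C$ satisfy $R_p\le TD/L^2$. For every design $A$ with $v_p(A)\le2\eta$ there is an arm $z$ with
\[
\frac{v_p(A+z)-v_p(A)}{c(z)}\gtrsim\frac{\eta}{L^2R_p}.
\]
\end{lemma}

Most offers come from wrong priors. If many of them also reduce the variance under the true prior, then $W$ decreases. If they do not, the last $N$ probes expose many wrong priors at once, and the entropy $\mathrm{Ent}(\rho)$ decreases.

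\begin{lemma}\label{lem:progress}
Let $\Psi=\log(W(a)+\iota)+\mathrm{Ent}(\rho)$, and let $\Psi'$ be its value after the epoch, with $\Psi'=\Psi$ after a commit. Every epoch satisfies $\E[\Psi'\mid H]\le\Psi$. At a ready history, both algorithms satisfy
\[
\Pb(\text{commit}\mid H)+\E[\Psi-\Psi'\mid H]\ge L^{-8}.
\]
\end{lemma}

The potential $\Psi$ can only fall by $O(L)$ from a regular history, so there are polylogarithmically many exploration epochs. This leads to the main result.

\begin{theorem}\label{thm:pvr}
For every $\X$, $P$, $P_1$ and $T$, GP-PVR satisfies
\[
\BR\lesssim L^{12}\,\OPT+L^{74}\sqrt{|P|T}.
\]
\end{theorem}

\subsection{Analysis of GP-AVR}\label{sec:avr}
We say that $P$ has \emph{rank} at most $r$ if there is a linear space $\F\subseteq\R^P$ of dimension at most $r$, containing the constants, with the following property. For every history of at most $5T$ observations of magnitude at most $e^L$, and all arms $x,y$, the functions $p\mapsto\E_pf(x)$ and $p\mapsto\Cov_p(f(x),f(y))$ are within $\iota$ of $\F$ in the supremum norm.

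\begin{theorem}\label{thm:avr}
If $P$ has rank at most $r$, then for every $P_1$, GP-AVR satisfies
\[
\BR\lesssim r\big(L^{12}\,\OPT+L^{75}\sqrt T\big).
\]
\end{theorem}

\begin{lemma}\label{lem:rank}
Let $\X\subset\R^d$ and $T\ge3$. Let $P$ be any finite set of centered priors with Mat\'ern, rational quadratic or RBF kernels, with amplitudes in $[1/T,1]$, lengthscales in $[1/T,T]$, and smoothness or shape parameters in $[1/\log T,\log T]$. Then $P$ has rank $\lesssim L^{13}+d^2L^3$. The second term is needed only for RBF kernels.
\end{lemma}

Both theorems are linear in the hyperprior, so they extend to frequentist selection.

\begin{corollary}\label{cor:freq}
There is a single policy such that
\[
\BR_p\lesssim L^{12}\,\OPT_p+L^{74}\sqrt{|P|T}\qquad\text{for every }p\in P.
\]
If $P$ has rank at most $r$, there is also a single policy with $\BR_p\lesssim r(L^{12}\OPT_p+L^{75}\sqrt T)$ for every $p\in P$.
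\end{corollary}

\subsection{Comparison to lower bounds and earlier guarantees}
Every policy has $\BR_p\ge\OPT_p$. Two classical constructions show that the additive term and the Gaussian assumption are needed as well.

\begin{proposition}\label{prop:lower}
(a) For $2\le K\le T$ there are $K$ Gaussian priors with $\OPT_p=0$ for which every policy has $\BR\gtrsim\sqrt{KT}$ under the uniform hyperprior.

(b) There are two priors on functions with values in $[0,1]$, on at most $T+1$ arms, with $\OPT_0=0$ and $\OPT_1\lesssim T^{3/4}\log(2T)$, for which every policy has $\BR_0\gtrsim T^{3/4}$ or $\BR_1\ge T/4$.
\end{proposition}

The priors in (b) disagree about $f^*$ although they nearly agree on every pair of arms. The proof of Lemma~\ref{lem:agree} shows that Gaussian priors cannot do this.

Thompson sampling with the true prior gives $\OPT_p\lesssim1+\sqrt{LT\gamma_{T,p}}$ (Russo and Van Roy, 2014). The quantity $\bar\gamma_T$ in Table~\ref{tab} is $\sum_p\Gamma_p(P_1(p)T)$, where $\Gamma_p$ is a nonnegative concave upper bound on the information gain. By concavity it is at least $\sum_pP_1(p)\gamma_{T,p}$. Our results therefore imply both earlier rates in the table, in expectation and up to logarithms. They also apply when $\OPT_p$ is far below $\sqrt{T\gamma_{T,p}}$, and no estimate of $\OPT_p$ is required.

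\section{Conclusion}
Up to polylogarithmic factors, an agent that does not know its Gaussian prior can match the Bayes-optimal agent that does, at an additive cost of $\sqrt{|P|T}$. For the usual parametric kernels the additive cost is $\sqrt T$. These are statements about what is attainable. The constants and the powers of $L$ are large, the algorithms assume exact posterior expectations, and we have run no experiments. The policies in Corollary~\ref{cor:freq} come from a minimax argument. Whether the factor in front of $\OPT_p$ can be made constant is open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
J.~Abernethy, C.~Lee, A.~Sinha and A.~Tewari. Online linear optimization via smoothing. COLT, 2014.

P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. SIAM J.\ Comput., 2002.

F.~Berkenkamp, A.~Schoellig and A.~Krause. No-regret Bayesian optimization with unknown hyperparameters. JMLR, 2019.

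I.~Bogunovic, J.~Scarlett, A.~Krause and V.~Cevher. Truncated variance reduction: a unified approach to Bayesian optimization and level-set estimation. NeurIPS, 2016.

S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.

V.~Chernozhukov, D.~Chetverikov and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab.\ Theory Relat.\ Fields, 2015.

H.~Hadiji. Polynomial cost of adaptation for $\X$-armed bandits. NeurIPS, 2019.

J.~Hong, B.~Kveton, M.~Zaheer, M.~Ghavamzadeh and C.~Boutilier. Thompson sampling with a mixture prior. AISTATS, 2022.

J.~H\"ubotter, B.~Sukhija, L.~Treven, Y.~As and A.~Krause. Transductive active learning: theory and applications. NeurIPS, 2024.

C.~Hvarfner, E.~Hellsten, F.~Hutter and L.~Nardi. Self-correcting Bayesian optimization through Bayesian active learning. NeurIPS, 2023.

S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.

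Y.~Liu and A.~Singh. Adaptation to misspecified kernel regularity in kernelised bandits. arXiv:2304.13830, 2023.

A.~Locatelli and A.~Carpentier. Adaptivity to smoothness in $\X$-armed bandits. COLT, 2018.

Q.~Lu, K.~Polyzos, B.~Li and G.~Giannakis. Surrogate modeling for Bayesian optimization beyond a single Gaussian process. IEEE TPAMI, 2023.

R.~O'Donnell, M.~Saks, O.~Schramm and R.~Servedio. Every decision tree has an influential variable. FOCS, 2005.

D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. Math.\ Oper.\ Res., 2014.

D.~Russo and B.~Van Roy. Learning to optimize via information-directed sampling. Oper.\ Res., 2018.

J.~Sandberg and M.~Haghir Chehreghani. Adaptive prior selection in Gaussian process bandits with Thompson sampling. arXiv:2502.01226, 2025.

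J.~Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.

M.~Sellke and G.~Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

P.~Singhvi, Y.~Zou and A.~Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

S.~Takeno and S.~Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

J.~Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math., 2012.

Z.~Wang and N.~de Freitas. Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758, 2014.

Z.~Wang, V.~Tan and J.~Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. IEEE Trans.\ Signal Process., 2022.

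J.~Ziomek, M.~Adachi and M.~Osborne. Bayesian optimisation with unknown hyperparameters: regret bounds logarithmically closer to optimal. NeurIPS, 2024.

J.~Ziomek, M.~Adachi and M.~Osborne. Time-varying Gaussian process bandits with unknown prior. AISTATS, 2025.
\par}

\appendix
\section{Extended discussion of related work}
Wang and de Freitas (2014), Berkenkamp et al.\ (2019) and Ziomek et al.\ (2024) treat unknown lengthscales for a fixed function in a reproducing kernel Hilbert space. For fixed functions, adapting to unknown smoothness has a polynomial cost (Locatelli and Carpentier, 2018; Hadiji, 2019; Liu and Singh, 2023). Proposition~\ref{prop:lower}(b) is their construction in Bayesian form, and part (a) is that of Auer et al.\ (2002). Thompson sampling with a mixture prior goes back to Hong et al.\ (2022) and Lu et al.\ (2023).

For a known prior, the information gain analysis is due to Srinivas et al.\ (2010). Scarlett (2018), Wang et al.\ (2022), Iwazaki (2025) and Takeno and Iwazaki (2026) refine it for particular kernels. Sellke and Valiant (2026) compare the number of mistakes of Thompson sampling with that of the Bayes-optimal policy. Singhvi et al.\ (2026) find the Bayes-optimal regret of an isotropic linear model with fresh random actions. Both comparisons assume a known prior. We know of no earlier comparison of this kind for an unknown GP prior.

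Several of our ingredients have precedents. Reducing the variance at potential maximizers appears in Bogunovic et al.\ (2016) and H\"ubotter et al.\ (2024). Weighing information against regret is the principle of Russo and Van Roy (2018). Hvarfner et al.\ (2023) query where GP models disagree in Hellinger distance. The integration by parts in Lemma~\ref{lem:stab} is familiar from Gaussian smoothing (Abernethy et al., 2014), and the lemma is related to anti-concentration of Gaussian maxima (Chernozhukov et al., 2015). Resampling the queried part of an input, as in Lemma~\ref{lem:ghost}, is used for decision trees by O'Donnell et al.\ (2005). The count of tests in Theorem~\ref{thm:avr} follows the eluder argument of Russo and Van Roy (2013).

\section{Proofs}\label{app:proofs}
We use two published inequalities.

\emph{Sudakov--Fernique} (Chatterjee, 2005). If Gaussian vectors $Y,Y'$ have the same mean and $\Var(Y_x-Y_y)\le\Var(Y'_x-Y'_y)$ for all $x,y$, then $\E\max Y\le\E\max Y'$.

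\emph{Matrix Bernstein} (Tropp, 2012). If $Y_i$ are independent centered symmetric $n\times n$ matrices with $\|Y_i\|\le b$ and $\|\sum_i\E Y_i^2\|\le v$, then $\Pb(\|\sum_iY_i\|\ge t)\le2n\exp(-t^2/(2v+2bt/3))$.

If the horizon interrupts a design, we let the design run to completion when we evaluate potentials.

\subsection{A single Gaussian law}
\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $\zeta(x)$ be the centered version of $f(x)-f(a)$. For admissible $h$ and $\beta>0$, put
\[
\varphi(\lambda)=\frac1\beta\,\E\log\sum_xe^{\beta(f(x)-f(a)+\lambda h(x))}.
\]
The term $x=a$ shows that $\varphi\ge0$, and $\varphi(\lambda)\to\Phi(\lambda h)$ as $\beta\to\infty$. Given $f$, draw $X_\lambda,X'_\lambda$ independently with probabilities proportional to the summands. Then $\varphi'(\lambda)=\E h(X_\lambda)$, and
\begin{equation}\label{eq:stein}
\varphi''(\lambda)=\frac\beta2\E\big(h(X_\lambda)-h(X'_\lambda)\big)^2\le\frac\beta2\E s(X_\lambda,X'_\lambda)^2=\E\zeta(X_\lambda)\le\kappa\E s(X_\lambda,a)+\iota.
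\end{equation}
The second equality is Gaussian integration by parts, and the last step is \eqref{eq:max}.

(a) Take $h=s(\cdot,a)$. By \eqref{eq:stein}, $u=\varphi'+\iota/\kappa$ satisfies $u'\le\kappa u$. So $u(\lambda)\ge u(0)e^{\kappa\lambda}$ for $\lambda\le0$, and the reverse holds for $\lambda\ge0$. Integrating over $[-1/\kappa,0]$ and using $\varphi\ge0$ gives $(1-e^{-1})u(0)/\kappa\le\varphi(0)+\iota$. Integrating over $[0,1/\kappa]$ then gives
\[
\varphi(1/\kappa)-\varphi(0)\le(e-1)u(0)/\kappa\le e\,(\varphi(0)+\iota).
\]
Letting $\beta\to\infty$, we obtain $\Phi(h/\kappa)\le D+3(D+\iota)$. On the other hand, $\Phi(h/\kappa)\ge D-\E[f^*-f(X)]+\E s(X,a)/\kappa$.

(b) Here $o(1)$ refers to $\beta\to\infty$ and is uniform in $\lambda$. We have $\E[f(X_\lambda)+\lambda h(X_\lambda)]\ge\E f(a)-\beta^{-1}\log|\X|$. Hence $\E[f^*-f(X_\lambda)]\le D+\lambda\E s(X_\lambda,a)+o(1)$. For $0\le\lambda\le1/(2\kappa)$, part (a) now gives $\E s(X_\lambda,a)\le8\kappa(D+\iota)+o(1)$. By \eqref{eq:stein}, $\varphi''\le9\kappa^2(D+\iota)+o(1)$ on this interval. Arms that tie with positive probability have $s(x,y)=0$ and thus equal values of $h$, so $\varphi'(0)\to\E h(x^*)$. Taylor's formula finishes the proof.
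\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ghost}]
Let $X$ be a uniformly chosen one of the $n$ arms pulled, so that $\E[f^*-f(X)]\le\varepsilon$. Let $\T$ consist of the transcript, the policy's randomness and $X$. Write $f=M+Z$ with $M=\E[f\mid\T]$. Given $\T$, we have $Z\sim\N(0,\Sigma_S)$, where $\Sigma_S$ is the posterior covariance. Let $\Sigma$ be the prior covariance. Given $\T$, draw $Z'\sim\N(0,\Sigma-\Sigma_S)$ independently of $Z$, and put
\[
f'=\E f+Z+Z'.
\]
Given $\T$, the vector $f'$ has the prior law of $f$. Its maximizer $x'$ therefore has the law of $x^*$ and is independent of $\T$. In particular $(M-\E f)(x')$ has mean zero. The conditional standard deviation of $Z'(x)-Z'(a)$ is $e_S(x)$, so by \eqref{eq:max},
\[
\E[f^*-f(x')]=\E[f'(x')-f(x')]=\E[Z'(x')-Z'(a)]\le\kappa E+\iota.
\]
Apply Lemma~\ref{lem:stab}(a) to the posterior given $\T$, with $X$ in the role of $a$ and $x'$ as the random arm. Averaging over $\T$ gives
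\[
\E s^S(x',X)\le\kappa(\kappa E+3\varepsilon+4\iota).
\]
Let $x''$ have the law of $x^*$ and be independent of everything else. Then $(x'',\T)$ has the law of $(x',\T)$. Since $s(x,y)\le s^S(x,X)+s^S(y,X)+e_S(x)+e_S(y)$,
\[
\E s(x',x'')\le2\kappa(\kappa E+3\varepsilon+4\iota)+2E.
\]
Finally, $\min_x\E[f^*-f(x)]\le\E[f'(x')-f'(x'')]$. The prior means cancel on the right because $x'$ and $x''$ have the same law. By \eqref{eq:max}, applied given $x''$, the right side is at most $\kappa\E s(x',x'')+\iota$.
\end{proof}

\subsection{GP-PVR}
Lemma~\ref{lem:stab}(a) with $X=x^*$, averaged over $p$, gives $c(x)\le W(x)\le2c(x)+\iota$ for every $x$. Hence, whenever $D\ge D_0$,
\begin{equation}\label{eq:anchor}
c(x)\ge D/3\ge e^{-L}\quad\text{for all }x,\qquad W(a)+\iota\le3D.
\end{equation}
At a regular history,
\begin{equation}\label{eq:regular}
c(x)\le4\kappa,\qquad \rho(P\setminus\C)\le e^{-19L},\qquad \E[\osc f\cdot\mathbf 1\{p^*\notin\C\}\mid H]\le e^{-18L}.
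\end{equation}
In the next proof, priors outside $\C$ thus contribute at most $e^{-16L}D$ to each average of regrets, costs or admissible functions. We absorb this in the error terms.

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
\emph{Step 1: moments.} By \eqref{eq:anchor}, $\E[|\ell_x|\mid H]\le(c(x)+D)/c(x)\le4$. So for each $x$ some $q\in\C$ has $\E_q|\ell_x|\le5$, and under this prior $\ell_x$ has bounded mean and variance. The history is settled, so Lemma~\ref{lem:hel} extends these bounds to all of $\C$. A second application gives, for $p,q\in\C$,
\begin{equation}\label{eq:moments}
|\E_p\ell_x-\E_q\ell_x|\lesssim\delta,\qquad |\Cov_p(\ell_x,\ell_y)-\Cov_q(\ell_x,\ell_y)|\lesssim\delta.
\end{equation}
The variance bound is the first claim of (a).

Put $m_p(x)=\E_p[f(x)-f(a)]$ and $D_p=\E_p[f^*-f(a)]$. Since $c=D-\sum_q\rho(q)m_q$, \eqref{eq:moments} gives
\begin{equation}\label{eq:cm}
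|c(x)-(D-m_p(x))|\lesssim\delta c(x).
\end{equation}
Let $X$ be a random arm and $\Delta=\E_p[f^*-f(X)]$. By \eqref{eq:max}, $-\E_pm_p(X)\le\Delta+\kappa\E_ps_p(X,a)+\iota$. Together with \eqref{eq:cm} and Lemma~\ref{lem:stab}(a), this yields
\begin{equation}\label{eq:cX}
\E_pc(X)\lesssim L(\Delta+D+D_p).
\end{equation}

\emph{Step 2: maxima.} Let $\Phi_p$ be the functional of Lemma~\ref{lem:stab} under $\E_p$. By \eqref{eq:moments},
\[
s_q(x,y)^2\le s_p(x,y)^2+C\delta\,(c(x)^2+c(y)^2).
\]
Add independent noise $\sqrt{C\delta}\,c(x)\xi_x$ to the centered process under $p$ and apply the Sudakov--Fernique inequality. Then bound $\xi_x$ by $\kappa+(\xi_x-\kappa)_+$, and $m_q$ by $m_p+C\delta c$. For every $b$ this gives
\[
\Phi_q(b)\le\Phi_p(b+\varepsilon c)+\iota,\qquad\text{with }\varepsilon\asymp\kappa\sqrt\delta\asymp L^{-17.5}.
\]
Let $X$ attain the maximum in $\Phi_p(b+\varepsilon c)$, and let $\Delta$ be its regret as above. By \eqref{eq:cX},
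\[
\Phi_p(b+\varepsilon c)=D_p-\Delta+\E_pb(X)+\varepsilon\E_pc(X)\le D_p-\frac\Delta2+\E_pb(X)+C\varepsilon L(D+D_p).
\]
Also $\Phi_p(2b)\ge D_p-\Delta+2\E_pb(X)$. Therefore
\begin{equation}\label{eq:transfer}
\Phi_q(b)\le\tfrac12D_p+\tfrac12\Phi_p(2b)+C\varepsilon L(D+D_p).
\end{equation}
Take $b=0$ and let $p$ minimize $D_p$ over $\C$, so that $D_p\le2D$. It follows that all $D_q$ with $q\in\C$ lie in an interval of length $\lesssim\varepsilon LD$. Since $D=\sum_q\rho(q)D_q$, we get $|D_p-D|\lesssim\varepsilon LD$ for every $p\in\C$.

Now \eqref{eq:cm} gives $\E_p[f^*-f(x)]=D_p-m_p(x)\ge c(x)/2\ge D/6$, which completes (a). Inequality \eqref{eq:cX} becomes (b). Averaging (b) with $X=x^*$ gives $\bar c\lesssim LD$, and $\bar c\ge D/3$ by \eqref{eq:anchor}.

\emph{Step 3: maximizers.} Let $h$ be admissible for $s_p$ and let $\lambda=\sqrt\varepsilon$. By \eqref{eq:transfer} and Lemma~\ref{lem:stab}(b),
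\[
D_q+\lambda\E_qh(x^*)\le\Phi_q(\lambda h)\le D_p+\lambda\E_ph(x^*)+C\varepsilon LD.
\]
So $\E_qh(x^*)-\E_ph(x^*)\lesssim\sqrt\varepsilon LD\asymp L^{-7.75}D$. The same holds for $-h$. Averaging over $q$ proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arm}]
By Lemma~\ref{lem:agree}(a), $R_p\ge D/6$. Hence $n=\lceil200\kappa^2R_p/D\rceil\lesssim LR_p/D$, and $n\le T$. Under $\E_p$, take a policy with $T$-round regret at most $2R_p$, and let $S$ be its first $n$ arms. Lemma~\ref{lem:ghost} with $\varepsilon=2R_p/n$ gives $E\ge D/(40\kappa^3)$.

For each value of $S$, the function $e_{p,S}$ is admissible. By Lemma~\ref{lem:agree}(c), $\E_p\sum_x\nu(x)e_{p,S}(x)\gtrsim L^{-1.5}D$. By Jensen's inequality,
\[
\E_pv_p(S)\ge\Big(\frac1{\bar c}\,\E_p\sum_x\nu(x)e_{p,S}(x)\Big)^2\gtrsim L^{-5},
\]
so $\E_pv_p(S)\ge3\eta$. By Lemma~\ref{lem:agree}(b), the expected cost of $S$ is $\lesssim L(R_p+nD)\lesssim L^2R_p$.

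Fix $x$ and a value of $S$. After pulling $A$, let $K$ be the covariance matrix of $(f(z))_{z\in S}$, and let $u_z$ be the covariance of $f(z)$ and $\ell_x$. Pulling $S$ lowers the variance of $\ell_x$ by $u^\top(K+\sigma^2I)^{-1}u\le\sigma^{-2}|u|^2$. Pulling $z$ alone lowers it by at least $u_z^2/(1+\sigma^2)$. Since $v_p(A+S)\ge v_p(S)$,
\[
\eta\le\E_p[v_p(A+S)-v_p(A)]\le(1+\sigma^{-2})\,\E_p\sum_{z\in S}\big(v_p(A+z)-v_p(A)\big).
\]
Comparing with the expected cost of $S$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Given $H$, the design $A'$ of an epoch is independent of $(p^*,f)$. The old anchor remains a candidate after the epoch, so the new minimum $W'$ satisfies
\begin{equation}\label{eq:W}
\E[W'\mid H,A']\le W(a)-\frac1{3\kappa}\sum_q\rho(q)\,\E_q\big[s_q(x^*,a)-s_q^{A'}(x^*,a)\big].
\end{equation}
The expected decrease of $\mathrm{Ent}(\rho)$ is the mutual information $I\ge0$ between $p^*$ and the new observations. By Jensen's inequality, neither term of $\Psi$ increases in expectation, for any fixed design. Now let $H$ be ready.

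\emph{Step 1: variance reduction lowers $\Psi$.} Suppose that $A'$ contains a design $A$ with $\bar v(A)\ge\eta/(10L)$. For $q\in\C$, let $h=s_q(\cdot,a)-s_q^A(\cdot,a)$. Then $h/2$ is admissible, and $e_{q,A}^2\le2s_q(\cdot,a)h\lesssim ch$. Hence $\sum_x\nu(x)h(x)\gtrsim\bar c\,v_q(A)\gtrsim Dv_q(A)$. By Lemma~\ref{lem:agree}(c), the sum in \eqref{eq:W} is $\gtrsim L^{-7}D$. By \eqref{eq:anchor} and Jensen's inequality, the expected decrease of $\Psi$ is $\gtrsim L^{-7.5}$. This proves the lemma for GP-AVR.

\emph{Step 2: confirmed offers.} For GP-PVR, condition on the first $N$ draws. They determine the final design $A$ and the decision to commit. Assume that they lie in the event of Lemma~\ref{lem:flat}, which has probability at least $1/2$, and that the algorithm does not commit. It suffices to show that the expected decrease of $\Psi$ is then $\gtrsim L^{-7.5}$.

For a served prior $p$, let $B_p$ and $A_p$ be the designs just before and just after its offer was accepted. If $v_p(A_p)-v_p(B_p)\ge\rho(p)\eta$, call $p$ \emph{ordinary}. Otherwise $v_p(A_p)\ge2\eta$, and we redefine $B_p=\emptyset$. In both cases let $g_p=v_p(A_p)-v_p(B_p)$, so that $Ng_p\ge L/8$. Say that $q\in\C$ \emph{confirms} $p$ if
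\[
v_q(A_p)-v_q(B_p)\ge g_p/L.
\]
If $q$ confirms priors of total $\rho$-mass $m$, then $v_q(A)\ge\eta m/L$. This is immediate if one of them is not ordinary. If all are ordinary, it follows by adding the increments of $v_q$ over their offers.

The pairs $(p,q)$ with $p$ served and $q\in\C$ have $\rho\otimes\rho$-mass at least $1/5$. If the confirmed pairs have mass at least $1/10$, then $\bar v(A)\ge\eta/(10L)$ and Step 1 applies. So assume that the unconfirmed pairs have mass at least $1/10$.

\emph{Step 3: unconfirmed offers reveal information.} Fix an unconfirmed pair $(p,q)$. Let $Y_1$ be the observations from $B_p$, let $Y_2$ be those from $A_p\setminus B_p$, and let $U$ be the readings of the last $N$ probes. We apply Lemma~\ref{lem:block} to the laws of $(Y_1,Y_2,U)$ under $p$ and $q$. In its notation,
\[
V_p=\sum_{i=1}^N\frac{e_{p,A_p}(X_i)^2-e_{p,B_p}(X_i)^2}{c(X_i)^2},
\]
where $X_1,\dots,X_N$ are the last $N$ draws, and $V_q$ is the same sum with $e_q$ in place of $e_p$. The terms are independent, nonnegative and bounded by a constant. Moreover $\E V_p=Ng_p\ge L/8$ and $\E V_q\le Ng_p/L$.

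By the Chebyshev and Markov inequalities and Lemma~\ref{lem:flat}, with probability at least $1/2$ we have $V_p\ge Ng_p/2$, $V_q\le10Ng_p/L$, and the conclusion of Lemma~\ref{lem:flat}. On this event, $\Lambda=\|\Cov_q(U\mid Y_1)\|\lesssim Ng_p/\eta$. Indeed, $\Lambda\lesssim L$ if $p$ is ordinary, and otherwise $\Lambda\lesssim N$ and $g_p\ge2\eta$. Lemma~\ref{lem:block} now forces $\chi^2\gtrsim\eta$.

Let $Q_p$ be the law of all the observations of the epoch under $p$, and put $\bar Q=\sum_p\rho(p)Q_p$. By Lemma~\ref{lem:hel} and data processing, $\hel^2(Q_p,Q_q)\gtrsim\eta$ on the event above. By the triangle inequality,
\[
I=\sum_q\rho(q)\,\mathrm{KL}(Q_q\|\bar Q)\ge\frac12\sum_{p,q}\rho(p)\rho(q)\,\hel^2(Q_p,Q_q).
\]
Averaging over the last $N$ draws gives $\E I\gtrsim\eta\ge L^{-7.5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pvr}]
We have $\E(\osc f-3\kappa)_+\le2\iota^2$. In particular $\BR\le4\kappa T$, so we may assume $|P|\le T$. We bound the regret of each kind of epoch.

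\emph{Irregular epochs.} At an irregular history, $\E[\osc f\mid H]\le(4\kappa/\iota)\,\E[(\osc f-3\kappa)_+\mid H]$. There are at most $T$ epochs, each with at most $T$ rounds. Irregular epochs therefore contribute at most $8\kappa\iota T^2\le1$. All epochs below are regular.

\emph{Commit because $D<D_0$.} This contributes at most $TD_0=\sqrt{|P|T}$.

\emph{Tests.} By \eqref{eq:anchor} and \eqref{eq:regular}, a probe costs at most $4c(x)+8\sigma^2/c(x)\lesssim\kappa/D_0$. To count the tests, consider $\sum_p\log(\rho(p)+\iota)$. Each term is a supermartingale, and the sum lies in $[-20L|P|,|P|]$.

In a test, some $p\in\C$ has $\hel(Q_p,\bar Q)>\delta/2$. Put $\theta=\rho(p)/(\rho(p)+\iota)\ge1/2$. By Bayes' rule, the term for this $p$ decreases in expectation by
\[
\mathrm{KL}\big(\bar Q\,\big\|\,(1-\theta)\bar Q+\theta Q_p\big)\gtrsim\hel^2(\bar Q,Q_p)\gtrsim\delta^2.
\]
Here we used $|\sqrt{1-\theta+\theta t}-1|\ge|\sqrt t-1|/4$ for $t\ge0$. So the expected number of tests is $\lesssim|P|L^{73}$, and they contribute $\lesssim L^{74}\sqrt{|P|T}$.

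\emph{Cost of one exploration.} The probes cost $\lesssim N\kappa/D_0\lesssim L^8\sqrt{|P|T}$. We claim that the accepted offers, or the commit that replaces them, cost $\lesssim L^2\bar R+\kappa|P|$. They never cost more than $TD$, so assume $2\bar R\le TD/L^2$.

By Markov's inequality, the priors with $R_p\le2\bar R$ and $\rho(p)\ge1/(8|P|)$ have mass at least $3/8$. So one of them is unserved whenever an offer is chosen. By Lemma~\ref{lem:arm}, its offer costs $\lesssim\rho(p)L^2\bar R$, plus at most $4\kappa$ for the last arm. Every accepted offer thus has a ratio of cost to mass $\lesssim L^2\bar R+\kappa|P|$. Summing proves the claim, because a commit occurs only if it is cheaper than the offers.

After any history, an agent that knows $p^*$ can ignore that history and run a near-optimal policy from the start. Hence $\E\bar R\le\OPT$ at every stopping time. For each $j$, the $j$th exploration epoch therefore contributes $\lesssim L^2\OPT+L^8\sqrt{|P|T}$.

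\emph{Number of explorations.} We always have $\Psi\ge-20L$, and $\Psi\le2L$ at a regular history. There is at most one commit. By Lemma~\ref{lem:progress}, from any regular epoch onwards the expected number of epochs with a ready history is at most $23L^9$. By Markov's inequality, applied repeatedly, there are more than $CL^{10}$ of them with probability at most $e^{-3L}$. Those after the first $CL^{10}$ contribute at most $4\kappa T^2e^{-3L}\le1$. The first $CL^{10}$ contribute $\lesssim L^{12}\OPT+L^{18}\sqrt{|P|T}$.
\end{proof}

\subsection{GP-AVR}
\begin{proof}[Proof of Theorem~\ref{thm:avr}]
We may assume $r=\dim\F\le|P|$. We show that an exploration costs $\lesssim rL^2\bar R+\kappa$ and that the expected number of tests is $\lesssim rL^{74}$. The rest of the preceding proof then applies with $D_0=T^{-1/2}$. We use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

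\emph{Cost of one exploration.} Again assume $2\bar R\le TD/L^2$. Give the restriction of $\F$ to $\C$ the norm $\|g\|_1=\sum_{q\in\C}\rho(q)|g(q)|$. Let $(\psi_i)$ be an Auerbach basis and put $\omega=\sum_i|\psi_i|$. Then $|g(p)|\le\omega(p)\|g\|_1$ for $g\in\F$ and $p\in\C$, and $\sum_{p\in\C}\rho(p)\omega(p)\le r$.

Suppose that $\bar v(A)<\eta/8$. The priors in $\C$ with $v_p(A)>2\eta$, with $R_p>2\bar R$, and with $\omega(p)>4r$ have masses at most $1/16$, $1/2$ and $1/4$ respectively. Take $p\in\C$ in none of these sets, and take $z$ from Lemma~\ref{lem:arm}. The function $g(q)=v_q(A+z)-v_q(A)$ is nonnegative, and $g(p)\ge e^{-4L}$.

The design $A$ costs at most $TD$, so it has at most $3T$ arms. The rank assumption and \eqref{eq:anchor} then place $g$ within $e^{-17L}$ of $\F$. Hence
\[
\bar v(A+z)-\bar v(A)=\|g\|_1\ge\frac{g(p)}{8r}\gtrsim\frac{\eta\,c(z)}{rL^2\bar R}.
\]
So the greedy design, or the commit that replaces it, costs $\lesssim rL^2\bar R+\kappa$.

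\emph{Number of tests.} Let $h_i(p)$ be the Hellinger distance between the laws of the observations of epoch $i$ under $p$ and $p^*$. Let $G_j(p)$ be the likelihood ratio of $p$ to $p^*$ before epoch $j$. Given $p^*$, the process $\sqrt{G_j(p)}\exp(\sum_{i<j}h_i(p)^2)$ is a nonnegative supermartingale that starts at one.

Outside an event of probability $e^{-2L}$, these processes stay below $1/\iota$ for all $p$, we have $P_1(p^*)\ge\iota$, and all observations have magnitude at most $e^L$. The exceptional event adds at most one to the expected number of tests, so we work outside it. If $p\in\C$ at epoch $j$, Bayes' rule gives $G_j(p)\ge\iota^2$, and so $\sum_{i<j}h_i(p)^2\le40L$.

From now on the indices run over tests. In test $j$, the law of the two readings under some $p_j\in\C$ is more than $\delta/2$ from their law under $p^*$. Apply Lemma~\ref{lem:hel} with the latter as the reference law. It provides one entry $g_j(p)$ of the whitened difference of means or covariances such that
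\[
|g_j(p_j)|\gtrsim\delta,\qquad \min\{1,g_j(p)^2\}\lesssim h_j(p)^2\quad\text{for all }p.
\]
The readings have covariance at least $I$, so whitening is a contraction. Thus $g_j$ is bounded by $e^{CL}$ and lies within $e^{-17L}$ of $\F$.

Let $\psi=(\psi_1,\dots,\psi_r)$ now be an Auerbach basis of $\F$ for the supremum norm, so that $|\psi(p)|^2\le r$. Approximating $g_j$ by $\langle u_j,\psi\rangle$, we obtain vectors with $|u_j|\le e^{CL}$ and
\[
|\langle u_j,\psi(p_j)\rangle|\gtrsim\delta,\qquad \sum_{i<j}\min\{1,\langle u_i,\psi(p_j)\rangle^2\}<K,
\]
for an integer $K\lesssim L$. Assign the tests in order to $K$ groups. Put $j$ in a group whose earlier members contribute less than one to the last sum. For those members, $V=r^{-1}I+\sum_iu_iu_i^\top$ satisfies $\psi(p_j)^\top V\psi(p_j)\le2$. By Cauchy--Schwarz, $u_j^\top V^{-1}u_j\gtrsim\delta^2$, so adding $j$ raises $\log\det V$ by $\gtrsim\delta^2$. The total rise in a group is $\lesssim rL$. There are therefore $\lesssim KrL/\delta^2\lesssim rL^{74}$ tests.
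\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
First consider centered priors whose kernels are uniformly within $\iota^2$ of
\[
k_\theta=\int e^{\langle\theta,t(u)\rangle}k_u\,d\lambda(u),\qquad\theta=\theta_p\in[-B,B]^m,
\]
where $\lambda$ is a positive measure, each $k_u$ is a real positive semidefinite kernel, and $\|t(u)\|_1\le1$. We claim that such a set has rank at most $((8B+1)(20L+2))^m$.

Split the parameters into at most $(8B+1)^m$ cells of $\ell_\infty$-diameter at most $1/4$, and fix one parameter $\theta_0$ in each cell. For complex $\theta$ with $\|\theta-\theta_0\|_\infty\le1$, the factor $e^{\langle\theta-\theta_0,t(u)\rangle}$ has positive real part and modulus at most $e$. So $|k_\theta|\le3$, every Gram matrix $K_\theta$ has a positive semidefinite Hermitian part, and $\|(K_\theta+\sigma^2I)^{-1}\|\le\sigma^{-2}$.

The posterior means and covariances are thus holomorphic in $\theta$ and bounded by $e^{3L}$ on this polydisc. By Cauchy's estimate on complex lines through $\theta_0$, their Taylor polynomials of degree $\lceil20L\rceil$ have error at most $e^{3L}4^{-20L}\le\iota/2$ on the cell. An error of $\iota^2$ in the kernel changes them by $\lesssim T^2e^L\iota^2$, which is also below $\iota/2$. Taking $\F$ to be the piecewise polynomials of this degree proves the claim.

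Let $\ell$ be the lengthscale, $\alpha$ the smoothness or shape, and $G\sim\mathrm{Gamma}(\alpha,1)$. At unit amplitude, the Mat\'ern and rational quadratic kernels are
\[
\E\exp\Big(-\frac{\alpha|x-y|^2}{2\ell^2G}\Big)\qquad\text{and}\qquad\E\exp\Big(-\frac{G|x-y|^2}{2\alpha\ell^2}\Big).
\]
Each is a mixture of fixed RBF kernels $k_u$ with density proportional to $u^{\alpha-1}e^{-bu}$. Split the values of $b$ into $O(L)$ dyadic ranges, and rescale $u$ in each so that $b\in[1,2]$. Restricting to $e^{-CL^2}\le u\le CL$ changes the kernel by at most $\iota^2$. The logarithm of the density times the squared amplitude is a combination of $1$, $\log u$ and $u$, with each term $\lesssim L^3$. The claim applies with $m=3$ and $B\lesssim L^3$.

The RBF kernel is $\E\cos\langle u,x-y\rangle$ with $u\sim\N(0,\ell^{-2}I_d)$. For $\ell\in[\ell_0,2\ell_0]$, restrict to $\ell_0^2|u|^2\le C(d+L)$. The claim applies with $m=2$ and $B\lesssim d+L$. Rank is subadditive over unions, so summing over the $O(L)$ ranges finishes the proof.
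\end{proof}

\subsection{Frequentist selection and lower bounds}
\begin{proof}[Proof of Corollary~\ref{cor:freq}]
Each theorem provides numbers $b_p>0$ such that, for every hyperprior, some policy has $\sum_pP_1(p)\BR_p\le\sum_pP_1(p)b_p$. The set of vectors $(\BR_p(\pi))_{p\in P}$ is convex, because policies can be mixed. Suppose that it misses the open convex set $\{y:y_p<2b_p\text{ for all }p\}$. A separating hyperplane then has a nonnegative normal, which we scale to a hyperprior. Under this hyperprior every policy has $\sum_pP_1(p)\BR_p\ge2\sum_pP_1(p)b_p$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose that arm $i$ is pulled $n_i$ times in expectation under some reward function. By Pinsker's inequality, raising its value by $\varepsilon$ changes the law of the history by at most $\varepsilon\sqrt{n_i}/(2\sigma)$ in total variation.

(a) Take $K$ arms and $\varepsilon=\min\{1,\sigma/2\}\sqrt{K/T}$. Prior $i$ has zero kernel, mean $\varepsilon$ at arm $i$, and mean $0$ elsewhere. Compare with the zero function. Averaged over $i$, the expected number of pulls of arm $i$ under prior $i$ is at most $T/K+T\varepsilon\sqrt{T/K}/(2\sigma)\le3T/4$. So $\BR\ge\varepsilon T/4$.

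(b) Take arms $0,1,\dots,K$ with $K=\lceil T^{3/4}\rceil$. Under prior $0$, arm $0$ has value $1/2$ and the others have value $0$. Prior $1$ raises a uniformly random one of the arms $1,\dots,K$ to $1$. Pulling each arm $C\log(2T)$ times and then committing shows that $\OPT_1\lesssim K\log(2T)$.

Suppose that $\BR_0\le K\min\{1,\sigma^2\}/8$. Then $\sum_{i\ge1}n_i\le K\min\{1,\sigma^2\}/4$ under prior $0$, and the two priors give histories within total variation $1/4$. Under prior $1$, arm $0$ is then pulled at least $T-K/4-T/4\ge T/2$ times in expectation, so $\BR_1\ge T/4$.
\end{proof}

\subsection{Auxiliary lemmas}
For nondegenerate Gaussian laws $Q_q=\N(m,\Sigma)$ and $Q_p=\N(m',\Sigma')$, with $Q_q$ as the reference law, put
\[
\chi^2=|\Sigma^{-1/2}(m'-m)|^2+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F^2.
\]

\begin{lemma}\label{lem:hel}
In every dimension, $\hel^2(Q_p,Q_q)\asymp\min\{1,\chi^2\}$, with absolute constants.
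\end{lemma}
\begin{proof}
After an affine change of variables, $Q_q=\N(0,I)$ and $Q_p=\N(u,\mathrm{diag}(\lambda_i))$. Then
\[
-\log(1-\hel^2)=\sum_i\Big[\frac{u_i^2}{4(1+\lambda_i)}+\frac12\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\Big].
\]
If every $\lambda_i$ lies in $[1/2,2]$, the sum is comparable to $\chi^2$. Otherwise both $\hel^2$ and $\chi^2$ exceed an absolute constant.
\end{proof}

\begin{lemma}\label{lem:block}
Let $Q_p$ and $Q_q$ be nondegenerate Gaussian laws of $(Y_1,Y_2,U)$ with $\chi\le1/2$. Put
\[
V_p=\tr\big[\Cov_p(U\mid Y_1)-\Cov_p(U\mid Y_1,Y_2)\big],
\]
define $V_q$ in the same way, and let $\Lambda=\|\Cov_q(U\mid Y_1)\|$. Then $V_p\le3V_q+48\chi^2\Lambda$.
\end{lemma}
\begin{proof}
Write $\Sigma=GG^\top$ with $G$ block lower triangular, and $\Sigma'=G(I+B)G^\top$. Then $\|B\|_F\le\chi$. Given $Y_1$, the centered variables are
\[
Y_2=G_{22}\xi_2,\qquad U=G_{32}\xi_2+G_{33}\xi_3.
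\]
Under $Q_q$, the vector $(\xi_2,\xi_3)$ has covariance $I$, so $V_q=\|G_{32}\|_F^2$ and $\|G_{33}\|^2\le\Lambda$. Under $Q_p$, its covariance $I+B'$ is a Schur complement of $I+B$. This matrix has spectrum in $[1/2,3/2]$, and $\|B'\|_F\le\chi+2\chi^2\le2\chi$. Regressing $U$ on $\xi_2$ gives
\[
V_p\le\tfrac32\big\|G_{32}+G_{33}B'_{32}(I+B'_{22})^{-1}\big\|_F^2\le3V_q+3\Lambda(4\chi)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:flat}
At a ready history, with probability at least $1/2$ the first $N$ draws of GP-PVR have the following property. With probability at least $9/10$ over the last $N$ draws, their readings $U$ satisfy $\|\Cov_q(U\mid Y)\|\lesssim L$ for every $q\in\C$, whenever $Y$ consists of the observations from a part of $A$ that contains the first $N$ probes.
\end{lemma}
\begin{proof}
Fix $q\in\C$. Write $\ell_x-\E_q\ell_x=\langle\phi_x,\xi\rangle$, with $\xi$ standard normal in $\R^{|\X|}$. By Lemma~\ref{lem:agree}(a), $|\phi_x|\lesssim1$. Let $M_1$ and $M_2$ be the sums of $\phi_x\phi_x^\top$ over the first and the last $N$ draws, and let $M$ be their common mean.

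Conjugate the centered summands by $(M+\lambda I)^{-1/2}$. The matrix Bernstein inequality applies with $b,v\lesssim1/\lambda$. For $\lambda=CL$, each $i\in\{1,2\}$ then satisfies
\[
\tfrac12(M+\lambda I)\preceq M_i+\lambda I\preceq\tfrac32(M+\lambda I)
\]
with probability at least $1-e^{-2L}$. The two halves are independent, and a union bound covers all $q\in\C$. When both events hold, $M_2\preceq3\lambda(I+M_1)$.

Given the first $N$ readings, $\xi$ has covariance $(I+M_1)^{-1}$. The conditional covariance of $U$ thus has norm at most $1+3\lambda$. Those readings are functions of $Y$ and independent noise, so conditioning on $Y$ gives a covariance that is no larger.
\end{proof}

\end{document}
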